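\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite,hyperref}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vW}{\bm{W}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\vE}{\bm{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A maximum principle proof of approximate flocking with nonlinear navigational feedback}
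\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dykhovychnyi and Panchenko \cite{DP} study a swarm with finite-range repulsion and viscosity that follows a virtual leader. Their main theorem provides an absorbing ball when the leader's acceleration is bounded and the feedback forces are bounded perturbations of linear forces with positive gains. We give a short proof of the existence of such a ball under the same hypotheses. One linear substitution reduces the dynamics to a first-order consensus equation, to which the maximum principle applies. The argument covers all positive gains and yields explicit bounds on each agent that grow at most linearly with the size of the group. We also show by examples that the constants stated in \cite{DP} are incorrect, and we prove the two inequalities of that theorem with a corrected constant.
\end{abstract}

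\section{Introduction}

A standard way to steer a swarm is to couple every agent to a virtual leader through position and velocity feedback. For linear feedback, as in the model of Olfati-Saber \cite{OS}, the motion relative to the center of mass separates from the motion of the leader, and flocking follows from the decay of energy. Leaders with varying velocity are studied further in \cite{SWL}. Dykhovychnyi and Panchenko \cite{DP} allow the feedback to be nonlinear, so that, for instance, an agent close to the leader can switch its motor off. The separation is then lost, and an accelerating leader can feed energy into the group.

The main result of \cite{DP}, Theorem 3, states that the position and the velocity of each agent relative to the leader eventually satisfy explicit bounds. Approximate flocking and the existence of an attractor are deduced from it. The proof has three stages: a decay estimate for an unforced system (Lemma 3), a variation of constants argument that bounds the velocities (Lemma 4), and a second such argument for each agent. Critical damping is treated in a separate theorem. We know of no other proof. The first stage contains an error, since it implies that an agent released at rest away from the leader never moves. The resulting constants are also incorrect (see Section \ref{sec:examples}). A new proof must therefore correct them.

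The obstacle is the viscous force between the agents. It is unbounded, so it cannot be treated as a perturbation until the velocities are under control. We avoid estimating it. Let $\vx_i,\vw_i$ be the relative position and velocity of the $i$-th agent, and let $-\lambda$ be a characteristic root, possibly complex, of the linear feedback. In the variables $\vy_i=\vw_i+\lambda\vx_i$, viscosity splits into two terms. The first averages the $\vy_i$ and cannot increase the largest of their norms. The second is bounded, because only nearby agents interact.

The tools we use are well known. The maximum principle is a basic device in the study of alignment \cite{MT}. Combinations of position and velocity appear as sliding variables in control theory \cite{SL} and as anticipated positions in \cite{ST2}. The quadratic function in Section \ref{sec:const} is the classical one for damped wave equations \cite[Chapter IV]{Temam}, and the view of an agent as a forced oscillator is taken from \cite{DP}. Two other works are close to ours. Shu and Tadmor \cite{ST1} bound the largest particle energy for alignment in a confining potential, with positive kernels and without friction or forcing. Medynets and Popovici \cite{MP} prove ultimate bounds for self-propelled swarms whose coupling is either bounded or linear in the positions. The viscous coupling considered here is of neither type.

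We work under the hypotheses of \cite{DP}: finite-range pair forces, bounded acceleration of the leader, and feedback within a bounded distance of linear feedback with positive gains. Our contributions are the following.
\begin{itemize}
\item {\bf Absorbing ball:} Theorem \ref{thm:main} gives explicit ultimate bounds for all positive gains, including critical damping. The bounds are approached exponentially fast and are of order $N$ for a group of $N$ agents, against $N^{3/2}$ in \cite{DP}. They depend on the range of the viscous force. The proof uses only the substitution above and the maximum principle.

\item {\bf The inequalities of \cite{DP}:} Away from critical damping, Theorem \ref{thm:const} gives these inequalities in their original form, which does not involve the viscous range. The constant is corrected by counting repulsion among the bounded forces and, for underdamped gains, by a factor that accounts for resonance.

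\item {\bf Counterexamples:} For every non-critical pair of gains, there is a swarm that violates the position bound stated in \cite{DP}. For sufficiently underdamped gains, the velocity bound can fail as well.
\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:nondiss} contains the proofs, none of which uses a result of \cite{DP}. The counterexamples are given in Section \ref{sec:examples}.

\section{Model of collective motion}
\label{sec:model}

Let $\vx_i,\vw_i\in\R^d$, $d\in\{2,3\}$, $i=1,\dots,N$, be the positions and the velocities of agents of mass $M$, measured relative to the virtual leader. Put $\vx_{ij}=\vx_i-\vx_j$, $\vX=(\vx_1,\dots,\vx_N)$, and $\vW=(\vw_1,\dots,\vw_N)$. The equations of motion are $\dot\vx_i=\vw_i$ and
\begin{equation}
\label{eq:model}
M\dot\vw_i=A\sum_{j\ne i}w_C(\abs{\vx_{ij}})\vx_{ij}
+B\sum_{j\ne i}w_D(\abs{\vx_{ij}})(\vw_j-\vw_i)
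+\vu^P(\vx_i)+\vu^V(\vw_i)-M\vf^L(t).
\end{equation}

\subsection{Ambient and self-propulsion forces}

The two sums in \eqref{eq:model} describe repulsion and viscosity. Here $A,B>0$, and $w_C,w_D:[0,\infty)\to[0,1]$ are non-increasing $C^1$ weights that vanish on $[r_C,\infty)$ and $[r_D,\infty)$, respectively. The feedback forces $\vu^P,\vu^V:\R^d\to\R^d$ are locally Lipschitz, and the leader's acceleration $\vf^L$ is continuous. The following are Assumptions 1 and 2 of \cite{DP}.

\begin{assumption}
\label{as:leader}
For some $C_l\ge0$, we have $\abs{\vf^L(t)}\le C_l$ for all $t\ge0$.
\end{assumption}

\begin{assumption}
\label{as:linear}
For some $K_p,K_v,C_p,C_v>0$ and all $\vy\in\R^d$,
\[
\abs{\vu^P(\vy)+K_p\vy}\le C_p,\qquad \abs{\vu^V(\vy)+K_v\vy}\le C_v.
\]
\end{assumption}

\subsection{Oscillator form of the dynamics}

Set
\[
a=\frac{K_v}{M},\qquad b=\frac{K_p}{M},\qquad \Delta=a^2-4b,\qquad c_{ij}=\frac BM\,w_D(\abs{\vx_{ij}}).
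\]
Along a solution, \eqref{eq:model} takes the form
\begin{equation}
\label{eq:osc}
\dot\vx_i=\vw_i,\qquad
\dot\vw_i=-a\vw_i-b\vx_i+\sum_{j\ne i}c_{ij}(\vw_j-\vw_i)+\vg_i(t),
\end{equation}
where $\vg_i$ collects the repulsion, the nonlinear parts of the feedback, and $-\vf^L$. The two assumptions and the cut-offs give
\begin{equation}
\label{eq:bounds}
\abs{\vg_i}\le G:=\frac{(N-1)Ar_C+C_p+C_v+MC_l}{M},
\qquad
\sum_{j\ne i}c_{ij}\abs{\vx_{ij}}\le\frac{(N-1)Br_D}{M}.
\end{equation}

\section{Non-dissipative dynamics}
\label{sec:nondiss}

All our estimates have the following form.

\begin{definition}
For a non-negative quantity $f(t)$ associated with a solution, we write $f\preceq c$ if $f(t)\le c+Ke^{-\sigma t}$ for all $t\ge0$ at which the solution exists. Here $\sigma>0$ may depend only on the constants of the model, and $K\ge0$ only on these constants and on an upper bound for $\abs{\vX(0)}+\abs{\vW(0)}$.
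\end{definition}

One can add and multiply such estimates and take their square roots. If $f\preceq c$ along a global solution, then for each $\varepsilon>0$ we have $f(t)\le\varepsilon+c$ after a time $t_1$ that is uniform over bounded sets of initial states.

\subsection{Boundedness of solutions}

We begin with the maximum principle.

\begin{lemma}
\label{lem:max}
Let $\nu\in\mathbb C$ and $0<\sigma<\re\nu$. Suppose that $C^1$ functions $\vy_i:[0,T)\to\mathbb C^d$ satisfy
\[
\dot\vy_i=-\nu\vy_i+\sum_{j\ne i}c_{ij}(t)(\vy_j-\vy_i)+\vh_i(t),\qquad i=1,\dots,N,
\]
with $c_{ij}\ge0$ and $\abs{\vh_i(t)}\le H+Ke^{-\sigma t}$, where $H,K\ge0$. If $K'$ exceeds $K/(\re\nu-\sigma)$ and all $\abs{\vy_j(0)}$, then
\[
\abs{\vy_i(t)}<\phi(t):=\frac{H}{\re\nu}+K'e^{-\sigma t}\qquad\text{for all $i$ and $t$.}
\]
\end{lemma}

\begin{proof}
Otherwise, consider the first time at which some $\abs{\vy_i}$ reaches $\phi$. At that time $\abs{\vy_j}\le\abs{\vy_i}$, and hence $\re\langle\vy_j-\vy_i,\vy_i\rangle\le0$, for all $j$. Therefore
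\[
\frac{d}{dt}\abs{\vy_i}\le-(\re\nu)\phi+\abs{\vh_i}<\dot\phi,
\]
which is impossible for a function that reaches $\phi$ from below.
\end{proof}

Since $\sigma$ can always be decreased, we may use the lemma in the following form: if $\abs{\vh_i}\preceq H$ for all $i$, then $\abs{\vy_i}\preceq H/\re\nu$ for all $i$.

Let $\lambda,\mu$ be the roots of $z^2-az+b$, ordered so that $\abs\lambda\le\abs\mu$. Thus $\lambda+\mu=a$ and $\lambda\mu=b$, and both roots have positive real parts.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:leader} and \ref{as:linear}, every solution of \eqref{eq:model} exists for all $t\ge0$ and satisfies
\[
\abs{\vx_i}\preceq\gamma_xC,\qquad\abs{\vw_i}\preceq\gamma_wC,\qquad i=1,\dots,N,
\]
where
\[
C=G+\abs\lambda\frac{(N-1)Br_D}{M},\qquad
(\gamma_x,\gamma_w)=
\begin{cases}
\left(\dfrac1b,\ \dfrac2a\right),&\Delta\ge0,\\[3mm]
\left(\dfrac{4}{a\sqrt{\abs\Delta}},\ \dfrac{4\sqrt b}{a\sqrt{\abs\Delta}}\right),&\Delta<0.
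\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\vy_i=\vw_i+\lambda\vx_i$. Since $\vw_j-\vw_i=\vy_j-\vy_i+\lambda\vx_{ij}$, equation \eqref{eq:osc} becomes
\begin{equation}
\label{eq:key}
\dot\vy_i=-\mu\vy_i+\sum_{j\ne i}c_{ij}(\vy_j-\vy_i)+\Big(\vg_i+\lambda\sum_{j\ne i}c_{ij}\vx_{ij}\Big).
\end{equation}
By \eqref{eq:bounds}, the last term has norm at most $C$. Lemma \ref{lem:max} gives $\abs{\vy_i}\preceq C/\re\mu$.

If $\Delta\ge0$, the roots are real. The lemma, applied to $\dot\vx_i=-\lambda\vx_i+\vy_i$, gives $\abs{\vx_i}\preceq C/(\lambda\mu)=C/b$. Applied to \eqref{eq:osc} with $\vh_i=\vg_i-b\vx_i$, it then gives $\abs{\vw_i}\preceq(G+C)/a\le2C/a$.

If $\Delta<0$, then $\re\mu=a/2$, $\abs\lambda=\sqrt b$, and $\abs{\im\lambda}=\sqrt{\abs\Delta}/2$. The bounds follow from
\[
\vx_i=\frac{\im\vy_i}{\im\lambda},\qquad\vw_i=-\frac{\im(\bar\lambda\vy_i)}{\im\lambda}.
\]

In both cases the solution is bounded on its maximal interval of existence, so that interval is $[0,\infty)$.
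\end{proof}

\begin{remark}
The proof uses only \eqref{eq:osc}, \eqref{eq:bounds}, and $c_{ij}\ge0$. In particular, the weights need not be symmetric. Also, the bounds do not really degenerate near critical damping. For $\Delta<0$, the argument used for real roots still applies and gives $\abs{\vx_i}\preceq4C/a^2$ and $\abs{\vw_i}\preceq(1+4b/a^2)C/a$.
\end{remark}

Theorem \ref{thm:main} shows that the group exhibits approximate flocking in the sense of \cite[Definition 1]{DP}, and that the box
\[
\mathcal B=\{(\vX,\vW):\abs{\vx_i}\le\gamma_xC,\ \abs{\vw_i}\le\gamma_wC,\ i=1,\dots,N\}
\]
attracts all bounded sets. Hence every neighborhood of $\mathcal B$ is absorbing. As \eqref{eq:model} is non-autonomous, we understand the attractor in the uniform sense \cite{CV} and construct it in the usual way. Let $S(t,s)$ map the state at time $s$ to the state at time $t$.

\begin{corollary}
Under Assumptions \ref{as:leader} and \ref{as:linear}, there is a smallest compact set $\mathcal A\subseteq\mathcal B$ such that $\dist(S(s+t,s)\xi,\mathcal A)\to0$ as $t\to\infty$, uniformly for $s\ge0$ and for $\xi$ in bounded sets. If $\vf^L$ is constant, then $\mathcal A$ is invariant and is the global attractor of the autonomous system.
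\end{corollary}

\begin{proof}
Our estimates depend on $\vf^L$ only through $C_l$, so they hold from any starting time. Consequently, every sequence $S(s_n+t_n,s_n)\xi_n$ with $t_n\to\infty$ and bounded $\xi_n$ has a subsequence converging to a point of $\mathcal B$. Let $\mathcal A$ be the closure of the set $\Omega$ of these limits. No such sequence stays away from $\mathcal A$, so $\mathcal A$ is attracting, and every closed attracting set contains $\Omega$.

In the autonomous case, write $S(t)=S(t,0)$. Continuity gives $S(t)\Omega\subseteq\Omega$, and passing to a convergent subsequence of $S(t_n-t)\xi_n$ gives the reverse inclusion. By compactness, $S(t)\mathcal A=\mathcal A$.
\end{proof}

\subsection{Bounds independent of the viscous range}
\label{sec:const}

The existence of the absorbing ball is now established. This subsection is needed only to recover the particular form of the radii in \cite{DP}. Theorem 3 of that paper asserts that, for $\Delta\ne0$, $\varepsilon>0$, and all $t\ge t_1$,
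\begin{equation}
\label{eq:stated}
\abs{\vx_i(t)}\le\varepsilon+\frac{2a}{b\sqrt{\abs\Delta}}\,C_2,\qquad
\abs{\vw_i(t)}\le\varepsilon+\frac{2}{\sqrt{\abs\Delta}}\,C_2,
\end{equation}
where $C_1=N^{1/2}(C_p+C_v+MC_l)$ and
\[
C_2=\frac1M\Big[(N-1)^{1/2}Ar_C+(N^2-N)^{1/2}\frac{BC_1}{K_v}+N^{-1/2}C_1\Big].
\]
We count repulsion together with the other bounded forces. That is, we replace $C_1$ by $C_1^*=C_1+N^{1/2}(N-1)Ar_C=N^{1/2}MG$ and drop the separate repulsion term:
\[
C_2^*=\frac1M\Big[(N^2-N)^{1/2}\frac{BC_1^*}{K_v}+N^{-1/2}C_1^*\Big]
=G\Big(1+\frac{\ell\sqrt{N-1}}{a}\Big),\qquad\ell:=\frac{NB}{M}.
\]

\begin{theorem}
\label{thm:const}
Let Assumptions \ref{as:leader} and \ref{as:linear} hold, and let $\Delta\ne0$. Put $\kappa=1$ if $\Delta>0$ and $\kappa=6b/a^2$ if $\Delta<0$. Then, for every $\varepsilon>0$ and every bounded set of initial states, there is a time $t_1$ after which \eqref{eq:stated} holds for all $i$, with $\kappa C_2^*$ in place of $C_2$.
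\end{theorem}

\begin{proof}
We compare the agents with uncoupled oscillators. Let $\vz_i$ solve $\ddot\vz_i+a\dot\vz_i+b\vz_i=\vg_i(t)$ with the same initial data as $\vx_i$. The proof of Theorem \ref{thm:main}, with $c_{ij}=0$, gives $\abs{\vz_i}\preceq\gamma_xG$ and $\abs{\dot\vz_i}\preceq\gamma_wG$.

Write the coupling term in \eqref{eq:osc} as $-L\vW$. The matrix $L=L(t)$ is symmetric, and $0\le L\le\ell I$ because $\vW\cdot L\vW=\sum_{i<j}c_{ij}\abs{\vw_i-\vw_j}^2$. The difference $\vE=\vX-\vZ=(\ve_1,\dots,\ve_N)$ has zero initial data and solves
\[
\ddot\vE+(aI+L)\dot\vE+b\vE=-L\dot\vZ.
\]
The viscous forces sum to zero, so $\sum_i\ve_i\equiv0$. By the Cauchy--Schwarz inequality, this implies $\abs{\ve_i}^2\le\frac{N-1}{N}\abs{\vE}^2$.

Put $m=\min\{b,a^2/4\}$ and $\delta=m/(a+\ell)\le a/4$, and define
\[
\vY=\dot\vE+\delta\vE,\qquad\Lambda=\abs{\vY}^2+b\abs{\vE}^2,\qquad P=(a-\delta)I+L.
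\]
Then $\dot\vY=-P\dot\vE-b\vE-L\dot\vZ$ and $0\le\delta P\le bI$. Using the identity $2\vY\cdot P\dot\vE=\vY\cdot P\vY+\dot\vE\cdot P\dot\vE-\delta^2\vE\cdot P\vE$, we obtain
\begin{align*}
\dot\Lambda&=-2\vY\cdot P\dot\vE-2b\delta\abs{\vE}^2-2\vY\cdot L\dot\vZ\\
&\le-\delta\Lambda-\vY\cdot(P-\delta I)\vY-2\vY\cdot L\dot\vZ
\le-\delta\Lambda+\frac{\ell^2}{a-2\delta+\ell}\,\lvert\dot\vZ\rvert^2.
\end{align*}
The last step completes the square in $\vY$ and uses that $s^2/(a-2\delta+s)$ increases on $[0,\ell]$. Since $\delta(a-2\delta+\ell)=m-2\delta^2\ge m(1-2m/a^2)$, integration gives
\[
b^2\abs{\vE}^2\le b\Lambda\preceq N(\rho\ell\gamma_wG)^2,\qquad\rho^2:=\frac{b}{m(1-2m/a^2)}.
\]
This bounds $\vx_i=\vz_i+\ve_i$, and Lemma \ref{lem:max} applied to \eqref{eq:osc} then bounds $\vw_i$:
\[
b\abs{\vx_i}\preceq\big(b\gamma_x+\rho\gamma_w\ell\sqrt{N-1}\big)G,\qquad
a\abs{\vw_i}\preceq\big(1+b\gamma_x+\rho\gamma_w\ell\sqrt{N-1}\big)G.
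\]
Both right-hand sides are at most $\max\{1+b\gamma_x,\rho a\gamma_w\}\,C_2^*$. It remains to check that this maximum is at most $2\kappa a/\sqrt{\abs\Delta}$. For $\Delta>0$, its entries are $2$ and $2a/\sqrt{a^2-2b}$, and both are less than $2a/\sqrt\Delta$. For $\Delta<0$, we have $\rho^2=8b/a^2$ and $a\sqrt{\abs\Delta}\le2b$, so its entries are at most $6$ and $8\sqrt2<12$ times $b/(a\sqrt{\abs\Delta})$.
\end{proof}

\begin{remark}
\label{rem:compare}
Example \ref{ex:resonance} below shows that $\kappa$ has the right order, and Example \ref{ex:crowd} shows that $(N-1)^{1/2}Ar_C$ must be replaced by a term linear in $N$. Our constant $C_2^*$ also contains repulsion in its viscous term. We do not know whether this third change is necessary in general.

It is unnecessary when $\abs\lambda r_D\le C_1/K_v$. In that case $C\le C_2'$, where $C_2'$ is obtained from $C_2$ by changing $(N-1)^{1/2}$ to $N-1$ in the first term, and Theorem \ref{thm:main} alone gives \eqref{eq:stated} with $\kappa C_2'$. For example, let $\vu^P$ vanish on the ball of radius $r_0$, as in \cite{DP}. Then $C_p\ge K_pr_0$, and since $\abs\lambda\le2b/a$, the condition holds whenever $2r_D\le N^{1/2}r_0$.

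Finally, if $\Delta\neq0$ and all constants other than $N$ are fixed, then $C=O(N)$, while $C_2$ grows like $N^{3/2}$. Theorem \ref{thm:main} therefore implies \eqref{eq:stated}, with no change of constant, for all sufficiently large $N$.
\end{remark}

\begin{remark}
In \cite{DP}, the time $t_1$ is written as a function of $\varepsilon$ and the initial state of the $i$-th agent, although the proof there also uses all of $\vW(0)$. Dependence on the other agents cannot be avoided (see Appendix \ref{app:time}).
\end{remark}

\section{Examples}
\label{sec:examples}

In both examples the feedback is linear, $\vu^P(\vy)=-K_p\vy$ and $\vu^V(\vy)=-K_v\vy$, so that $C_p$ and $C_v$ can be taken arbitrarily small.

\begin{example}[Resonance]
\label{ex:resonance}
Let $\vf^L(t)=C_l(\cos\sqrt b\,t,\ \sin\sqrt b\,t)$ with $C_l>0$, adding a zero component if $d=3$. The pair forces cancel in the mean, so the center of mass satisfies $\ddot{\bar\vx}+a\dot{\bar\vx}+b\bar\vx=-\vf^L$. This stable equation has the periodic solution $\bar\vx=\dot\vf^L/(ab)$. Hence every solution of \eqref{eq:model} satisfies
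\[
\liminf_{t\to\infty}\max_i\abs{\vx_i(t)}\ge\frac{C_l}{a\sqrt b},\qquad
\liminf_{t\to\infty}\max_i\abs{\vw_i(t)}\ge\frac{C_l}{a}.
\]
As $A,B,C_p,C_v\to0$, the constants $C_2$, $C_2^*$, and $C$ all tend to $C_l$. If $4b>5a^2$, then $2/\sqrt{\abs\Delta}<1/a$ and $2a/(b\sqrt{\abs\Delta})<1/b<1/(a\sqrt b)$. Thus both inequalities in \eqref{eq:stated} fail for small $A,B,C_p,C_v$, and $\varepsilon$.

A factor $\kappa$ that repairs both inequalities must be at least $\sqrt{b\abs\Delta}/(2a^2)$, which is asymptotic to $b/a^2$ as $b/a^2\to\infty$. In the same limit, the coefficients $\gamma_x$ and $\gamma_w$ are optimal up to a factor tending to $2$. Taking $\Delta=0$ shows that the relative velocities need not tend to zero at critical damping, contrary to \cite[Theorem 4(ii)]{DP}.
\end{example}

\begin{example}[Crowding]
\label{ex:crowd}
Fix any gains with $\Delta\ne0$. Let $C_l=0$, $A=K_p/N$, and $w_C=1$ on $[0,3r_C/4]$. Every configuration at rest with $\sum_j\vx_j=0$ and diameter at most $3r_C/4$ is an equilibrium, because $A\sum_j\vx_{ij}=K_p\vx_i$. Choose one in which
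\[
\abs{\vx_1}=\frac{(N-1)r_C}{2N}=\frac{(N-1)Ar_C}{2K_p}
\]
and the other agents lie near $-\vx_1/(N-1)$. As $C_p,C_v\to0$, the position radius in \eqref{eq:stated} tends to
\[
\frac{2a}{\sqrt{\abs\Delta}}\cdot\frac{(N-1)^{1/2}Ar_C}{K_p}.
\]
This is less than $\abs{\vx_1}$ as soon as $N>1+16a^2/\abs\Delta$.
\end{example}

\section{Conclusion}

For finite-range pair forces, bounded acceleration of the leader, and feedback within a bounded distance of linear feedback with positive gains, approximate flocking follows from identity \eqref{eq:key} and the maximum principle. One further energy estimate gives the inequalities of \cite[Theorem 3]{DP} with a corrected constant. We have not examined the results of \cite{DP} on convergence to the velocity of the center of mass, and we make no claim about them.

\appendix
\section{Dependence of the entry time on the other agents}
\label{app:time}

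Consider two agents moving on a line, with linear feedback, $\vf^L=0$, $\Delta>0$, and $r_C\le r_D$. Given $T>0$ and $V\ge\mu r_D$, prescribe $x_1=w_1=0$, $x_2=r_D$, and $w_2=-V$ at time $T$. Backward in time, the uncoupled oscillator with the data of the second agent satisfies $w_2\le-\mu x_2$ and $x_2\ge r_D$. The agents therefore do not interact on $[0,T]$, and $x_1(0)=w_1(0)=0$ for all $T$ and $V$.

As is standard in one dimension (see, e.g., \cite{LT}), put
\[
\Psi(\xi)=\frac BM\int_0^\xi w_D(\abs s)\,ds,\qquad\eta=w_1+\Psi(x_1-x_2).
\]
Then $\dot x_1=\eta-\Psi$ and $\dot\eta=-a\eta-bx_1+a\Psi+g_1$. Since $\Psi$ and $g_1$ are bounded, $x_1$, $w_1$, and $\dot\eta$ are bounded on $[T,T+1]$ independently of $V$. The sum $x_1+x_2$ solves the free oscillator equation, with velocity $-V$ at time $T$. For large $V$, the agents thus meet at a time $T+O(1/V)$, and at that time
\[
w_1=\eta=\Psi(-r_D)+O(1/V).
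\]
The number $\abs{\Psi(-r_D)}$ can be made arbitrarily large by the choice of $w_D$ and $r_D$, which affects neither $C_2$ nor $C_2^*$. As $T$ is arbitrary, the time after which the velocity bound holds for the first agent is not determined by $x_1(0)$, $w_1(0)$, and $\varepsilon$.

\end{document}
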